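# Hierarchical Mixture Models: a Tight Analysis of Topic Independence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In Sandler's hierarchical mixture model, an adaptive adversary derives each topic from its parent by a random mean-zero mutation. Each mutation has expected $L_1$ size at least $\Delta$ and is spread over many terms, as measured by its slope $s$. Classification along a path of depth $l$ is governed by the independence coefficient $\Gamma$ of the topics on the path. Sandler proved that $\Gamma=\Omega(\Delta/l)$ when $s$ is of order $l^{3/2}$, up to logarithms.

We determine the worst-case order of this coefficient:
$$\Gamma=\Theta\Big(\frac{\Delta}{l}+(\Delta-1)_+\Big).$$
Thus there is a phase transition at $\Delta=1$, above which independence does not decay with the depth, whatever the adversary does. For every fixed $\Delta$, slope $O(l)$ suffices. We also show that slope $o(l)$ cannot in general guarantee $\Gamma=\Omega(\Delta/l)$, while $O(\sqrt{l\log n})$ does so on a vocabulary of $n$ terms. Finally, for every $\Delta$ the path has a pseudoinverse with entries at most $5/\Delta$. This reduces the guaranteed document length by a factor of order $l^2$.

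**Categories and Subject Descriptors:** F.2.2: Nonnumerical Algorithms and Problems, G.3: Probability and Statistics

**General Terms:** Theory

**Keywords:** Mixture models, topic hierarchies, condition numbers, martingales

## 1 Introduction

A mixture model describes a document as a sample from a convex combination of topics, each of which is a distribution over terms. Whether the coefficients can be recovered from a short document depends on how far the topics are from linear dependence. Kleinberg and Sandler [6] measured this by the independence coefficient $\Gamma$, and showed that the topic matrix has a left inverse with entries at most $1/\Gamma$. Arora et al. [1] later characterized the smallest possible entries through a second, weaker condition number. These results take good conditioning as an assumption. Recent work on topic trees, such as [3], studies identifiability and estimation from a corpus.

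In a hierarchy good conditioning is not obvious, since every topic resembles its parent. Sandler [9] showed that it follows from a generative assumption. He lets an adversary grow the hierarchy by random mutations of expected size at least $\Delta$. His main result [9, Theorem 3.4] says that the $l+1$ topics on a path from the root satisfy
$$\Gamma\ge \frac{\Delta}{18(l+1)}$$
with probability $1-\delta$, if the slopes are at least of order $l^{3/2}\sqrt{\ln(l/\Delta\delta)}$. We know of no later improvement for this model. Both the hypothesis and the conclusion deteriorate with the depth, and we ask how much of this is necessary.

The closest result without a depth factor comes from probability theory. Latała [8] proved that the partial products $R_k$ of i.i.d. nonconstant nonnegative variables of mean one satisfy $\mathrm E|\sum p_kR_k|\ge c\sum|p_k|$, with $c$ depending on their law. He also treated independent factors under uniform nondegeneracy assumptions. In our language this corresponds to an infinite vocabulary in which every term mutates at every step, regardless of the past. Sandler's adversary may instead freeze terms, release them later, and tailor each law to the history. We will see that he can then force $\Gamma\to0$ precisely when $\Delta\le1$.

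**1.1 Our Contributions.** Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $x_+=\max(x,0)$.

First, we prove that
$$\Gamma\ \ge\ c\Big(\frac\Delta l+(\Delta-1)_+\Big) \tag{1}$$
with probability $1-\delta$ (Theorem 3.10), and that this order is optimal for all $l$ and $0<\Delta<2$ (Theorem 4.1). We add no assumption to the model. The range $\Delta>1$ consists of skewed mutations, which the model expressly permits. For example, tripling each term with probability $1/3$ and deleting it otherwise gives $\Delta=4/3$.

Second, we weaken the slope requirement. The bound $\Gamma\ge\Delta/(5(l+1))$ holds as soon as
$$s\ \ge\ C\sqrt{h\,\big(l+\ln(1/\delta)\big)},\qquad h=\min\{l,\ln(en)\} \tag{2}$$
(Theorem 3.3). For constant $\delta$ this is $O(l)$, and no condition $s=o(l)$ works for all $n$ and $\Delta$ (Theorem 4.2). For constant $\delta$, the full bound (1) needs slope $O(l)$ for each fixed $\Delta$, and $O(l\log^{3/2}l)$ uniformly in $\Delta$.

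Third, under (2) the optimal pseudoinverse has entries at most $5/\Delta$, in place of $18(l+1)/\Delta$. This holds even when $\Gamma$ really is of order $\Delta/l$.

**1.2 Organization of the paper.** Section 2 collects standard tools. Section 3 defines the model, proves the independence bounds and applies them to classification. Section 4 constructs the matching adversaries, and Section 5 lists open problems.

## 2 Preliminaries

**2.1 Concentration bounds.** We need Hoeffding's bound in its maximal form.

LEMMA 2.1 (HOEFFDING [5]). *If $x_i\in[a_i,b_i]$ are independent and $\tau>0$, then*
$$\Pr\Big[\max_m\Big|\sum_{i\le m}(x_i-\mathrm Ex_i)\Big|\ge\tau\Big]\le2\exp\Big(-\frac{2\tau^2}{\sum_i(b_i-a_i)^2}\Big).$$

The next lemma adds up errors along a path.

LEMMA 2.2. *Let $\xi_1,\dots,\xi_l$ be adapted to a filtration, with $\Pr[|\xi_k|\ge x\mid\text{past}]\le2e^{-2x^2}$ for all $x>0$. Then $\sum\xi_k^2\le2l+H$ with probability at least $1-e^{-H}$.*

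*Proof.* We have $\mathrm E[e^{\xi_k^2}\mid\text{past}]\le1+\int_0^\infty 2e^{-t}dt\le e^2$. Iterate and apply Markov's inequality. ■

**2.2 Nets and uniform convexity.** By the usual volume argument, a subset of a ball of radius $r$ in an $m$-dimensional normed space contains an $\varepsilon$-net with at most $(1+2r/\varepsilon)^m$ points.

For $1<q\le2$ we use the inequality $\|x+y\|_q^2+\|x-y\|_q^2\ge2\|x\|_q^2+2(q-1)\|y\|_q^2$; see Ball, Carlen and Lieb [2]. It implies that $t\mapsto\|x+ty\|_q^2-(q-1)t^2\|y\|_q^2$ is convex. Hence, if $f$ has dual norm at most one and $\langle f,x\rangle=\|x\|_q$, then
$$\|x+y\|_q^2\ge\|x\|_q^2+2\|x\|_q\langle f,y\rangle+(q-1)\|y\|_q^2. \tag{3}$$

**2.3 Topic independence and pseudoinverses.** A topic is a probability vector in $\mathbb R^n$. For a matrix $W$ whose columns are topics, put
$$\Gamma(W)=\min_{p\ne0}\frac{\|Wp\|_1}{\|p\|_1}.$$
A document with relevance vector $\mathbf r$ consists of independent draws from $W\mathbf r$, and $\tilde D$ denotes its vector of term frequencies. The algorithm of [6] uses linear programming to find a matrix $V$ with $VW=I$ and smallest $\max|V_{ku}|$, and returns $V\tilde D$. We call $V$ the optimal pseudoinverse.

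## 3 Hierarchical Mixture Models

**3.1 The model along a path.** We restate the process of [9] for one path. The root $T_0$ is an arbitrary topic. At step $k=1,\dots,l$ the adversary, who knows the whole past, chooses the laws of independent variables $\mathcal E_k(u)$, one for each term $u$. The variable $\mathcal E_k(u)$ takes values in an interval of length $\rho_k(u)$. Conditionally on the past:

(i) $\mathcal E_k(u)\ge-T_{k-1}(u)$;

(ii) $\mathrm E\,\mathcal E_k(u)=0$;

(iii) $\mu_k:=\mathrm E\|\mathcal E_k\|_1\ge\Delta>0$;

(iv) the slope $\mu_k/\|\rho_k\|_2$ is at least $s$.

With $\sigma_k=\sum_u\mathcal E_k(u)$, the next topic is $T_k=(T_{k-1}+\mathcal E_k)/(1+\sigma_k)$. We write $W=[T_0,\dots,T_l]$. By (i) and (ii), $\mu_k\le2$, and a term of probability zero keeps probability zero.

If the adversary has no legal move, or if $1+\sigma_k=0$, the process stops and all later auxiliary variables are set to zero. A claim holds "with probability $1-\delta$" if the event that the path is completed and the claim fails has probability at most $\delta$.

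Put $d_0=T_0$, and for $k\ge1$ put
$$d_k=T_k-T_{k-1}=\mathcal E_k-\sigma_kT_k=\frac{\mathcal E_k-\sigma_kT_{k-1}}{1+\sigma_k}. \tag{4}$$
For $p\in\mathbb R^{l+1}$ let $\gamma_k=\sum_{j\ge k}p_j$, with $\gamma_{l+1}=0$. Then $Wp=\sum_k\gamma_kd_k$ and $p_k=\gamma_k-\gamma_{k+1}$.

**3.2 Analysis: Overview.** Since $\|p\|_1$ is the total variation of the sequence $\gamma$, we must bound this variation in terms of $\|Wp\|_1$. Section 3.3 bounds the height of $\gamma$. It shows that each $d_k$ is far from the span of the earlier differences, and that the later ones hardly reduce this distance.

Section 3.4 bounds the oscillation of $\gamma$ when $\Delta>1$. We show that if $\|Wp\|_1$ is small, then $\gamma$ must stay close to two slowly moving tracks. Each step moves more than half of the probability mass, so two consecutive steps compete for it. As a result, each switch between the tracks costs a multiple of $\Delta-1$ times the distance jumped.

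**3.3 Independence under a weaker slope condition.** Let $U_k$ be the span of $T_0,\dots,T_k$, and let dist denote $L_1$ distance. Our first lemma uses the expectation bound and the net argument of [9, Lemmas 3.1 and 3.3], but needs only constant precision.

LEMMA 3.1 (ONE STEP). *Except with conditional probability $6\cdot401^le^{-s^2/5000}$, we have $\operatorname{dist}(\mathcal E_k,U_{k-1})\ge0.48\mu_k$ and $|\sigma_k|\le0.02$.*

*Proof.* For a mean-zero variable $Z$ and a real $x$,
$$\mathrm E|Z-x|\ge\max(|x|,\ \mathrm E|Z|-|x|)\ge\tfrac12\mathrm E|Z|.$$
So $\mathrm E\|\mathcal E_k-x\|_1\ge\mu_k/2$ for each vector $x$. Take a $0.01\mu_k$-net, of size at most $401^l$, in the ball of radius $2\mu_k$ of $U_{k-1}$. Consider $\sigma_k$, $\|\mathcal E_k\|_1$, and $\|\mathcal E_k-x\|_1$ for each net point $x$. By Lemma 2.1 and (iv), each of these is within $0.01\mu_k$ of its mean except with probability $2e^{-s^2/5000}$.

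Suppose all of them are. Then $|\sigma_k|\le0.02$. Points of the ball are at distance at least $0.48\mu_k$ from $\mathcal E_k$, and points outside it are at distance at least $0.99\mu_k$. ■

We now account for the later steps. To exploit a small vocabulary we use the standard device of replacing $L_1$ by a nearby $L_q$.

LEMMA 3.2 (LATER STEPS). *Assume (2). With probability $1-\delta$, for every $1\le k\le l$, the distance from $d_k$ to the span of $\{d_j:j\ne k\}$ is at least $0.4\Delta$.*

*Proof.* By (2), Lemma 3.1 holds at all steps with probability $1-\delta/2$. On this event (4) gives
$$\operatorname{dist}(d_j,U_{j-1})\ge\frac{0.48\mu_j}{1+\sigma_j}\ge0.47\Delta. \tag{5}$$
Let $q=1$ if $h=l$, and $q=1+1/(100h)$ otherwise. In both cases $0.99\|x\|_1\le\|x\|_q\le\|x\|_1$ on $\mathbb R^n$.

Fix $k$. For $j\ge k$ let $\mathcal A_j=\{\sum_{i\le j}\gamma_id_i:\gamma_k=1\}$, and let $r_j$ be the least $L_q$ norm on this affine space. By (5), $r_k\ge0.46\Delta$. It suffices to show that $r_l\ge0.9r_k$.

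For $j>k$, duality gives a vector $f_j$ of dual norm at most one such that $\langle f_j,X\rangle=r_{j-1}$ for all $X\in\mathcal A_{j-1}$. It is determined before step $j$, and $\|f_j\|_\infty\le1$. By Lemma 2.1, the variables
$$\xi_j=\frac{s}{2\mu_j}\big\langle f_j-\langle f_j,T_{j-1}\rangle\mathbf 1,\ \mathcal E_j\big\rangle$$
satisfy the hypothesis of Lemma 2.2. Put $\varepsilon_j=5|\xi_j|/s$. By (2), except with probability $\delta/(2l)$,
$$h\sum_j\varepsilon_j^2\le10^{-3}.$$
By (4) and (5), $|\langle f_j,d_j\rangle|\le\varepsilon_j\operatorname{dist}(d_j,U_{j-1})$. Since $\mathcal A_j=\mathcal A_{j-1}+\mathbb Rd_j$ and $\mathcal A_{j-1}\subseteq U_{j-1}$, it follows that
$$|\langle f_j,X\rangle-r_{j-1}|\le\varepsilon_j\operatorname{dist}(X,U_{j-1})\qquad(X\in\mathcal A_j). \tag{6}$$

If $q=1$, then (6) gives $r_{j-1}\le(1+\varepsilon_j)r_j$. Hence $r_l\ge r_k\exp\big(-(l\sum\varepsilon_j^2)^{1/2}\big)\ge0.9r_k$.

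If $q>1$, let $x$ and $x+y$ be the minimizers in $\mathcal A_{j-1}$ and $\mathcal A_j$. By (6), $|\langle f_j,y\rangle|\le\varepsilon_j\|y\|_q/0.99$. Substituting in (3) and minimizing over $\|y\|_q$ gives $r_j^2\ge(1-103h\varepsilon_j^2)r_{j-1}^2$. Hence $r_l^2\ge0.897r_k^2$.

A union bound over $k$ completes the proof. ■

This gives our first improvement of Sandler's theorem.

THEOREM 3.3. *Assume (2). With probability $1-\delta$, every $p\in\mathbb R^{l+1}$ satisfies*
$$\|Wp\|_1\ge0.4\,\Delta\max_k|\gamma_k|. \tag{7}$$
*On this event $\Gamma(W)\ge\Delta/(5(l+1))$, and the entries of the optimal pseudoinverse are at most $5/\Delta$ in absolute value.*

*Proof.* For $k\ge1$, (7) is Lemma 3.2. For $k=0$, note that $\gamma_0$ is the sum of the entries of $Wp$ and that $0.4\Delta\le1$.

Consequently $|p_k|\le(5/\Delta)\|Wp\|_1$ for each $k$, and summing over $k$ bounds $\Gamma$. By the Hahn–Banach theorem, the functional $Wp\mapsto p_k$ is represented by a vector with entries at most $5/\Delta$ in absolute value. These vectors are the rows of a left inverse. ■

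**3.4 Independence at every depth.** Let $\Delta=1+\kappa$ with $0<\kappa\le1$, and put $\Lambda=\ln(8/\kappa)$. Most of the argument is deterministic, and randomness returns only in Theorem 3.10.

Fix $p$ and let $X_k=\sum_{j\le k}\gamma_jd_j$, so that $X_l=Wp$. On the support of $T_k$ define $Y_k(u)=X_k(u)/T_k(u)$. Let $\nu_k$ be the law of $Y_k(u)$ when $u$ is drawn from $T_k$. Let $L_k(u)=(T_{k-1}(u)-T_k(u))_+$ be the mass lost by term $u$ at step $k$.

In Lemmas 3.4–3.9 we assume that there are numbers $\eta_1,\dots,\eta_l\ge0$ such that:

(H1) $\|Wp\|_1\le1$, and $|\gamma_k|\le1$ for all $k$;

(H2) $\big|\sum_{u:Y_{k-1}(u)\in I}d_k(u)\big|\le\eta_k$ for every interval $I\subseteq\mathbb R$;

(H3) $\sum_uL_k(u)\ge(1+\kappa)/2-\eta_k$;

(H4) $\eta:=\sum_k\eta_k\le1/(100\Lambda)$.

Our goal is to deduce $\|p\|_1\le C/\kappa$. Define
$$v_k(a)=\sum_u\big(X_k(u)-aT_k(u)\big)_+,\qquad w_k(a)=v_k(a)-v_{k-1}(a)+\eta_k|a-\gamma_k|.$$
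The function $v_k(a)$ equals $\int(y-a)_+d\nu_k(y)$ plus a term that does not depend on $a$. The entries of $X_k$ sum to $\gamma_0$, so
$$\|X_k-aT_k\|_1=2v_k(a)-\gamma_0+a. \tag{8}$$
Replacing $p$ by $-p$ preserves (H1)–(H4), reflects $\nu_k$, and by (8) turns $w_k(a)$ into $w_k(-a)$. We refer to this as *symmetry*.

When a step $k$ is fixed, we write $y_u=Y_{k-1}(u)-\gamma_k$, $T_u=T_{k-1}(u)$ and $T'_u=T_k(u)$, for $u$ in the support of $T_{k-1}$. The other terms do not change at this step. The first lemma is a discrete form of Tanaka's formula.

LEMMA 3.4 (CROSSINGS). *For every real $r$,*
$$w_k(\gamma_k+r)\ge\sum_{y_u\le r}(y_uT_u-rT'_u)_++\sum_{y_u>r}(rT'_u-y_uT_u)_+\ \ge0. \tag{9}$$
*Moreover $v_k(\gamma_k)=v_{k-1}(\gamma_k)$, and $\|X_j\|_1\le2$ for $0\le j\le l$.*

*Proof.* We have $X_k-\gamma_kT_k=X_{k-1}-\gamma_kT_{k-1}$, which gives $v_k(\gamma_k)=v_{k-1}(\gamma_k)$.

At $a=\gamma_k+r$, term $u$ contributes $x'_+-x_+$ to $v_k(a)-v_{k-1}(a)$, where $x=(y_u-r)T_u$ and $x'=y_uT_u-rT'_u$. This contribution equals $x'_+$ if $y_u\le r$, and $(-x')_+-rd_k(u)$ if $y_u>r$. Summing and using (H2) gives (9).

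In particular $v_j(0)\le v_l(0)+\eta$, so (8) gives $\|X_j\|_1\le1+2\eta$. ■

Next we show that losing mass far from $\gamma_k$ uses up a bounded resource. The resource is essentially the Gini mean difference of $\nu_k$, a classical measure of dispersion (see [7]). Bounding total variation through a functional of pairs is in the spirit of Glimm [4].

LEMMA 3.5 (PAIRWISE POTENTIAL). *Let $G_k=\int w_k\,d\nu_{k-1}$. Then $\sum_kG_k\le2$, and for every $r>0$,*
$$G_k\ge\frac r4\Big(\sum_{|y_u|\ge r}L_k(u)\Big)^2. \tag{10}$$

*Proof.* The quantity
$$\Phi(j,k)=\sum_{u,u'}|X_j(u)T_k(u')-X_k(u')T_j(u)|$$
is symmetric in $j$ and $k$. A term $u'$ with $T_k(u')=0$ contributes $|X_k(u')|$, whatever $j$ is. So (8) gives $\Phi(j,k)-\Phi(j-1,k)=2\int(v_j-v_{j-1})d\nu_k$. Using $w_k\ge0$ and $\int|a|\,d\nu_j\le2$, we get
$$\Phi(k,k)-\Phi(k-1,k-1)=2\int(v_k-v_{k-1})\,d(\nu_k+\nu_{k-1})\ge2G_k-12\eta_k.$$
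Since $\Phi(0,0)\ge0$ and $\Phi(l,l)\le2$, the first claim follows.

For (10), let $\alpha=\sum_{y_u\ge r}L_k(u)$. List the terms with $y_u\ge r$ in increasing order of $y_u$. Starting from $0$, assign them consecutive intervals of lengths $A_u=y_uT_u$. On the interval of $u$ set $\phi=T_u/A_u=1/y_u$ and $\psi=T'_u/A_u$. After the last interval set $\phi=\psi=0$. Then $\phi$ is nonincreasing, $\phi\le1/r$, and $\int(\phi-\psi)_+=\alpha$. By (9),
$$\sum_{y_{u'}\ge r}T_{u'}\,w_k(\gamma_k+y_{u'})\ge\sum_{r\le y_u\le y_{u'}}A_uA_{u'}\Big(\frac1{y_{u'}}-\frac{T'_u}{A_u}\Big)_+\ge\int_0^\infty\!\!\int_0^\infty\big(\phi(x+z)-\psi(x)\big)_+dx\,dz.$$
The inner integral is at least
$$\alpha-\int_0^\infty\big(\phi(x)-\phi(x+z)\big)dx=\alpha-\int_0^z\phi\ \ge\ \alpha-\frac zr.$$
Integrating over $0\le z\le r\alpha$ gives $r\alpha^2/2$. By symmetry, the terms with $y_u\le-r$ contribute at least $r\beta^2/2$ to $G_k$, where $\beta$ is their total loss. Finally, $\alpha^2+\beta^2\ge(\alpha+\beta)^2/2$. ■

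We can now construct the two tracks. For $1\le k<l$, let $m_k$ and $M_k$ be the smaller and the larger of $\gamma_k,\gamma_{k+1}$. Put $R_k=M_k-m_k=|p_k|$.

LEMMA 3.6 (TWO TRACKS). *There is a set $J\subseteq\{1,\dots,l-1\}$, with $R_k>0$ on $J$, such that $\sum_{k\notin J}R_k\le C$ and the sequences $(m_k)_{k\in J}$ and $(M_k)_{k\in J}$ have total variation at most $C$.*

*Proof.* For $t\in[0.3,0.7]$ let $K_k(t)=\min_a(v_k(a)+at)$, and let $\tau_k(t)$ be a minimizer. It is a quantile:
$$\nu_k(\tau_k(t),\infty)\le t\le\nu_k[\tau_k(t),\infty).$$
By Markov's inequality $|\tau_k(t)|\le7$, and therefore $-7\le K_k(t)\le v_k(0)\le2$. Also
$$K_k(t)-K_{k-1}(t)\ge(v_k-v_{k-1})(\tau_k(t))\ge-8\eta_k.$$
So $k\mapsto K_k(t)$ has total variation at most $9+16\eta$. Consequently the sequences
$$c_k^+=10\big(K_k(0.4)-K_k(0.3)\big),\qquad c_k^-=10\big(K_k(0.7)-K_k(0.6)\big)$$
have total variation at most $C$.

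For $t<t'$, the definition of $K_k$ gives $\tau_k(t')\le\frac{K_k(t')-K_k(t)}{t'-t}\le\tau_k(t)$. Hence
$$\tau_k(0.7)\le c_k^-\le\tau_k(0.6)\le\tau_k(0.4)\le c_k^+\le\tau_k(0.3).$$
Thus every interval that avoids both $c_k^-$ and $c_k^+$ has $\nu_k$-mass at most $0.4$.

Let $r$ be the distance from $\gamma_k$ to $\{c_{k-1}^-,c_{k-1}^+\}$. The terms with $|y_u|<r$ can lose at most $0.4$. By (H3) and (H4) the others lose at least $0.09$, so (10) gives $r\le CG_k$.

Let $e_k$ be the sum of the distances from $\gamma_k$ and from $\gamma_{k+1}$ to $\{c_k^-,c_k^+\}$. The last bound, Lemma 3.5 and the bounded variation of $c^\pm$ give $\sum e_k\le C$. Take $J=\{k:R_k>e_k\}$, so that $\sum_{k\notin J}R_k\le C$. For $k\in J$, the track point nearest to $m_k$ is strictly below the one nearest to $M_k$. Therefore $|m_k-c_k^-|+|M_k-c_k^+|=e_k$, and the variation bounds follow. ■

It remains to charge for switches between the tracks. Let
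$$g(z)=\begin{cases}1-|z|,&|z|\le1,\\ \min(|z|-1,\ 1/4),&|z|\ge1.\end{cases}$$
Checking the intervals $[0,1]$, $[1,2]$, $[2,\infty)$ and their reflections about $1/2$ gives
$$g(z)+g(z-1)\le1-\tfrac12\mathbf 1\{z\notin[-1,2]\}. \tag{11}$$
Let $\pi$ be the measure with unit atoms at $1$ and $5/4$ and with density $\lambda^{-2}$ on $[1,8/\kappa]$. Its mass is at most $3$, and its first moment is at most $C\Lambda$. Put
$$\bar w_k(r)=w_k(\gamma_k+r)+w_k(\gamma_k-r),\qquad Q_k(R)=\eta_k+G_k+\int\bar w_k(\lambda R)\,d\pi(\lambda).$$

LEMMA 3.7 (MASS NEEDED BY ONE STEP). *For $0<R\le2$ and $j\in\{k-1,k\}$,*
$$\frac12+\frac\kappa4\le\int g\Big(\frac{y-\gamma_k}R\Big)d\nu_j(y)+\frac{C\,Q_k(R)}R.$$

*Proof.* Put $z_u=y_u/R$. We bound the loss in four ranges.

If $0\le z_u\le1$, then $L_k(u)\le g(z_u)T_u+(z_uT_u-T'_u)_+$.

On the range $1<z_u\le5/4$, (H2) shows that the total loss is at most the total gain plus $\eta_k$. Each gain satisfies $(T'_u-T_u)_+\le g(z_u)T_u+(T'_u-z_uT_u)_+$. By (9), the positive parts on the right in these first two ranges sum to at most $w_k(\gamma_k+R)/R$.

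If $5/4<z_u\le4/\kappa$, then $L_k(u)\le g(z_u)T_u$ unless $T'_u<3T_u/4$. In that case
$$\int_{z_u}^{7z_u/6}(z_uT_u-\lambda T'_u)_+\frac{d\lambda}{\lambda^2}\ge\frac{z_uT_u}8\cdot\frac1{7z_u}\ge\frac{L_k(u)}{56}.$$
By (9), these exceptional terms lose at most $\frac{56}R\int_1^{8/\kappa}w_k(\gamma_k+\lambda R)\lambda^{-2}d\lambda$ in total.

The negative counterparts of these three ranges are handled by symmetry. Finally, by (10), the terms with $|z_u|>4/\kappa$ lose at most $\sqrt{\kappa G_k/R}\le\kappa/4+G_k/R$. Adding these bounds and using (H3) proves the case $j=k-1$.

For $j=k$, write
$$g(z)=\tfrac14-(z+\tfrac54)_++2(z+1)_+-2z_++2(z-1)_+-(z-\tfrac54)_+.$$
The five coefficients sum to zero, so the integral against $\nu_j$ is $1/4$ plus $1/R$ times the corresponding combination of values of $v_j$. Since $v_k(\gamma_k)=v_{k-1}(\gamma_k)$ and $w_k(\gamma_k\pm R)\ge0$,
$$\int g\Big(\frac{y-\gamma_k}R\Big)d(\nu_{k-1}-\nu_k)(y)\le\frac{\bar w_k(5R/4)}R+4\eta_k.$$
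This is at most $CQ_k(R)/R$. ■

Let $\theta_k$ be the $\nu_k$-mass outside $[m_k-R_k,\,M_k+R_k]$. For $k\in J$, apply Lemma 3.7 to steps $k$ and $k+1$, both times with the measure $\nu_k$ and with $R=R_k$. Adding the two inequalities and using (11) gives
$$(\kappa+\theta_k)R_k\le C\big(Q_k(R_k)+Q_{k+1}(R_k)\big). \tag{12}$$
Because the tracks move slowly, the right-hand side nearly telescopes.

LEMMA 3.8 (SUMMING ALONG THE TRACKS). *Let $I\subseteq J$, and suppose $\theta_k\le\theta\le1$ for all $k\in I$. Then*
$$\sum_{k\in I}(\kappa+\theta_k)R_k\le C(1+\Lambda\theta).$$

*Proof.* We claim that for every $t\ge0$,
$$\sum_{k\in I}(w_k+w_{k+1})(M_k+tR_k)\le C\big(1+t(\theta+\eta)\big). \tag{13}$$
Write $I=\{k_1<\dots<k_N\}$, and put
$$a_j=M_{k_j}+tR_{k_j},\qquad b_j=M_{k_j}+\min(t,1)R_{k_j}.$$
By Lemma 3.6, these sequences have total variation at most $C(1+t)$ and $C$ respectively. For $1\le i,j\le N$ we have
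$$|v_{k_i}(a_j)-v_{k_i}(a_i)|\le\theta|a_i-a_j|+|b_i-b_j|. \tag{14}$$
For $t\le1$ this holds because $v_{k_i}$ is $1$-Lipschitz. For $t>1$, the function $v_{k_i}$ is also $\theta$-Lipschitz on $[b_i,\infty)$, and the part of the segment between $a_i$ and $a_j$ that lies below $b_i$ has length at most $|b_i-b_j|$.

Set $k_0=0$, $k_{N+1}=l$, $a_0=a_1$ and $a_{N+1}=a_N$. Since all $w_k$ are nonnegative, the left side of (13) is at most
$$\sum_{j=1}^N\ \sum_{k_{j-1}<k\le k_{j+1}}w_k(a_j)\le\sum_{j=1}^N\big(v_{k_{j+1}}(a_j)-v_{k_{j-1}}(a_j)\big)+4(1+t)\eta.$$
Replace each $v_{k_{j\pm1}}(a_j)$ by $v_{k_{j\pm1}}(a_{j\pm1})$. By (14), the total error is at most $C(1+t\theta)$. The resulting sum telescopes to at most $v_l(a_N)+v_{k_N}(a_N)$, which is at most $6$ because $a_N\ge-1$. This proves (13). By symmetry, (13) also holds at the points $m_k-tR_k$.

For $i\in\{k,k+1\}$ and $\lambda\ge1$, each point $\gamma_i\pm\lambda R_k$ equals $M_k+tR_k$ or $m_k-tR_k$ with $t\in\{\lambda-1,\lambda\}$. Sum (12) over $I$, integrate (13) against $\pi$, and use $\sum G_k\le2$. This gives the bound $C(1+\Lambda(\theta+\eta))$, and $\Lambda\eta\le1$ by (H4). ■

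Two applications of this lemma finish the deterministic argument.

LEMMA 3.9. *There is an absolute constant $C_0$ such that (H1)–(H4) imply $\|p\|_1\le C_0/\kappa$.*

*Proof.* Apply Lemma 3.8 to $I=\{k\in J:\theta_k\le1/\Lambda\}$ with $\theta=1/\Lambda$. This gives $\sum_IR_k\le C/\kappa$. Apply it to $J\setminus I$ with $\theta=1$. Since $\theta_k>1/\Lambda$ there, this gives $\sum_{J\setminus I}R_k\le C\Lambda^2\le C/\kappa$. The indices outside $J$ contribute at most $C$ by Lemma 3.6, and $|p_0|+|p_l|\le3$. ■

We now return to the random process and prove the main result.

THEOREM 3.10 (MAIN THEOREM). *Let $\Delta>1$ and $\Lambda=\ln\frac8{\Delta-1}$. If*
$$s\ge C\Lambda\sqrt{l\,\big(l\Lambda+\ln(1/\delta)\big)},$$
*then against every adversary, with probability $1-\delta$,*
$$\Gamma(W)\ge c\,(\Delta-1).$$
*Moreover, for every $\Delta>0$, the bound (1) holds with probability $1-\delta$ whenever $s\ge C\ln^{3/2}(8l)\sqrt{l(l+\ln(1/\delta))}$.*

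*Proof.* First fix $p$. At step $k$, order the support of $T_{k-1}$ by the values $Y_{k-1}(u)$. This order is determined by the past. Let $\zeta_k$ be the largest absolute partial sum of the $\mathcal E_k(u)$ in this order, and let $\zeta'_k=\big|\|\mathcal E_k\|_1-\mu_k\big|$.

We have $|\sigma_k|\le\zeta_k$, $d_k=\mathcal E_k-\sigma_kT_k$, and $\sum_uL_k(u)=\|d_k\|_1/2$. Hence (H2) and (H3) hold with $\eta_k=3\zeta_k+\zeta'_k$. By Lemma 2.1 and $\mu_k\le2$, both $s\zeta_k/2$ and $s\zeta'_k/2$ satisfy the hypothesis of Lemma 2.2. By Cauchy–Schwarz, except with probability $2e^{-H}$,
$$\eta\le\frac8s\sqrt{l(2l+H)}. \tag{15}$$

Let $\mathcal N$ be a $0.1$-net, in $L_1$, of the sphere $\|p\|_1=2C_0/\kappa$, with $\ln|\mathcal N|\le Cl\Lambda$. Take $H=\ln(4|\mathcal N|/\delta)$. By (15) and the slope assumption, with probability $1-\delta/2$ conditions (H2)–(H4) hold for all points of $\mathcal N$. The slope assumption also implies (2) with $\delta/2$ in place of $\delta$, so (7) holds with probability $1-\delta/2$.

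On these events, suppose a point of the sphere has $\|Wp\|_1\le0.1$. The columns of $W$ have norm one, so some $p'\in\mathcal N$ has $\|Wp'\|_1\le0.2$. By (7), $p'$ satisfies (H1). This contradicts Lemma 3.9, and therefore $\Gamma(W)\ge\kappa/(20C_0)$.

For the last claim, Theorem 3.3 suffices if $\Delta\le1+1/l$. Otherwise $\Lambda\le\ln(8l)$ and $\Delta/l\le2(\Delta-1)$, so the first claim applies. ■

**3.5 Consequences for classification.** The algorithm of Section 2.3 needs no change to benefit from these bounds.

COROLLARY 3.11. *Let a document consist of $t$ draws from $W\mathbf r$.*

*(a) On the event of Theorem 3.3, if $t\ge50(\Delta\varepsilon)^{-2}\ln(2(l+1)/\delta)$, then $\|V\tilde D-\mathbf r\|_\infty\le\varepsilon$ with probability $1-\delta$.*

*(b) On the event $\Gamma(W)\ge c(\Delta-1)$ of Theorem 3.10, the total relevance of any given set $S$ of topics on the path can be estimated within $\varepsilon$, with probability $1-\delta$, once $t\ge C((\Delta-1)\varepsilon)^{-2}\ln(2/\delta)$.*

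*Proof.* If $\|f\|_\infty\le B$, Lemma 2.1 gives $\Pr[|\langle f,\tilde D-W\mathbf r\rangle|\ge\varepsilon]\le2e^{-t\varepsilon^2/(2B^2)}$. For (a), apply this to the rows of $V$. For (b), apply it to a Hahn–Banach extension of the functional $Wp\mapsto\sum_{k\in S}p_k$, whose norm is at most $1/\Gamma(W)$. ■

With the bound of [9], the same calculation requires documents longer by a factor of order $l^2$ for fixed $\Delta$.

## 4 Matching Adversaries

Both adversaries below have a legal move after every history.

**4.1 The independence coefficient.** The first adversary alternates between two sets of terms that overlap as little as possible.

THEOREM 4.1. *Fix $0<\Delta<2$, $l\ge1$, $s$ and $\varepsilon>0$. For large $n$ there is an adversary satisfying (i)–(iv) such that, with probability tending to one as $n\to\infty$,*
$$\Gamma(W)\le\frac\Delta l+(\Delta-1)_++\varepsilon.$$

*Proof.* Choose $\Delta<\Delta'<\min(2,\Delta+\varepsilon/3)$. Put $m_*=(\Delta'-1)_+$ and $m=\Delta'/2-m_*$, so that $2m+m_*\le1$. Take a uniform root and disjoint sets $S_0,S_1,S_*$ of sizes $\lfloor mn\rfloor,\lfloor mn\rfloor,\lfloor m_*n\rfloor$.

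Let $\xi$ be the mean-one variable with values $a$ and $1/a$. Then $\mathrm E|\xi-1|=2(1-a)/(1+a)$, and we choose $a\in(0,1)$ so small that $(\Delta'/2)\,\mathrm E|\xi-1|>\Delta$.

At step $k$ set $\mathcal E_k(u)=(\xi_{k,u}-1)T_{k-1}(u)$ on $S_*\cup S_{k\bmod2}$ and zero elsewhere, where the $\xi_{k,u}$ are independent copies of $\xi$. If this would violate (iii), mutate all terms in this way instead. Every entry of every topic is at most $a^{-2l}/n$, so (iv) holds for large $n$. By the law of large numbers, with probability tending to one, the three sets keep their masses up to $o(1)$, all $\sigma_k$ are $o(1)$, and the alternative move is never needed.

Consider $Wp=\sum_{k\text{ odd}}d_k$, for which $\|p\|_1=2\lceil l/2\rceil\ge l$. Up to $o(1)$ in $L_1$, this vector vanishes outside $S_1\cup S_*$ and telescopes to $T_l-T_0$ on $S_1$. On $S_*$ its norm is at most $m_*\|p\|_1+o(1)$. Hence $\Gamma(W)\le2m/l+m_*+o(1)\le\Delta'/l+(\Delta'-1)_++o(1)$. ■

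**4.2 The slope.** The second adversary arranges for later mutations to cancel the first one.

THEOREM 4.2. *For $1\le s\le l/100$ there are $n$, $\Delta>0$ and an adversary satisfying (i)–(iv) such that, with probability at least $1-4le^{-3\sqrt l/4}$,*
$$\Gamma(W)\le\frac{2\Delta}s\,2^{-l/(100s)}.$$
*In particular, slope $o(l)$ allows $\Gamma(W)=o(\Delta/l)$.*

*Proof.* Take a uniform root and $\Delta=1/(10nl)$. At step $k$ the adversary chooses a nonzero *shape* $x_k\ge0$. He forms $D_k$ by giving its entries independent fair signs, and sets $\mathcal E_k=\Delta D_k/\|x_k\|_1$. By (4), $\|d_k\|_1\le2\Delta$, so all topic entries stay above $1/n-2l\Delta\ge\Delta$. Thus (i)–(iii) hold, and the slope is $\|x_k\|_1/(2\|x_k\|_2)$.

If $s\le\sqrt l/2$, take $n=l$ and uniform shapes. Then $W$ has more columns than rows, so $\Gamma(W)=0$.

*Construction.* Otherwise choose a power of two $b=2^r\in[12s,24s)$, and let $N=\lfloor(l-1)/(4b)\rfloor$. Then $N\ge\max\{1,\ l/(100s)-1\}$. The vocabulary consists of groups $S_0,\dots,S_N$, with $|S_0|=b^2$ and $|S_j|=b^22^{4b}$ for $j\ge1$. The shape $x_1$ spreads mass $2^{-j}$ evenly over each $S_j$. Its slope is at least $b/3$.

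We maintain a residual $Z_k=\sum_{i\le k}\omega_iD_i$, with $\omega_1=1$, and call a term *live* if its residual is nonzero. At each later step we select some live terms, let $x_k$ equal $|Z_{k-1}|$ on them and zero elsewhere, and take $\omega_k=\pm1$. Each selected entry is thereby doubled or cancelled.

There are $N$ stages $j=0,\dots,N-1$, of $4b$ steps each. Every step of stage $j$ selects all live terms of $S_{j+1}$. Meanwhile $S_j$ is eliminated as follows.

* For $i=0,\dots,r-1$, round $i$ takes $2^{i+1}$ steps. It selects each live term of $S_j$ once, with at most $b^24^{-i}$ of them per step. During the rounds, $\omega_k=(-1)^k$.
* Each of the remaining $2b+2$ steps selects one live term of $S_j$, if any is left. We choose $\omega_k$ after seeing this term's sign, so as to cancel it.

*Feasibility.* Apart from these forced cancellations, selected terms survive according to independent fair coins. Consider the number of live terms of $S_{j+1}$ after each step of stage $j$, and of $S_j$ after each round. If the coins are drawn in advance, these are at most $2l$ binomial variables, each with mean at least $b>6\sqrt l$. By Chernoff's bound, all are within a factor two of their means except with probability $4le^{-b/8}$. If a count leaves this range, or after the last stage, the adversary uses uniform shapes, whose slope is $\sqrt n/2\ge s$, and we put $\omega_k=0$.

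Suppose the counts have stayed in range so far. Round $i$ begins with at most $2b^22^{-i}$ live terms of $S_j$, each of magnitude $2^{i-j}/b^2$, so they fit into its steps. After the rounds, at most $2b$ remain, each of magnitude $2^{-j}/b$, and all of them get cancelled. In every step $S_j$ therefore contributes at most $4^{-j}/b^2$ to $\|x_k\|_2^2$.

The live terms of $S_{j+1}$ have magnitude $2^{-j-1}/M$, where $M\ge b^2$ is their mean number. They contribute at least $2^{-j-2}$ to $\|x_k\|_1$ and at most $4^{-j}/(2b^2)$ to $\|x_k\|_2^2$. So the slope is at least $b/(8\sqrt{3/2})\ge s$.

*The near-dependence.* When all counts stay in range, $Z_l$ is supported on $S_N$ and $\|Z_l\|_1\le2\cdot2^{-N}$. Since $\mathcal E_k=(1+\sigma_k)T_k-T_{k-1}$, we have $Z_l=Wp$ with
$$\Delta\,p_k=\omega_k(1+\sigma_k)\|x_k\|_1-\omega_{k+1}\|x_{k+1}\|_1\qquad(1\le k<l).$$
During the $2b-2$ steps of the rounds of stage $0$, the signs alternate and $\|x_k\|_1\ge1/4$. Hence $\|p\|_1\ge(2b-3)/(4\Delta)\ge3s/\Delta$. It follows that $\Gamma(W)\le\frac{2\Delta}{3s}2^{-N}$, which proves the theorem. ■

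## 5 Conclusions and Open Problems

The worst-case independence of a path in Sandler's model has order $\Delta/l+(\Delta-1)_+$. The slope needed to guarantee order $\Delta/l$, uniformly in the vocabulary and the mutation size, has order $l$.

Some questions about the slope remain. The adversary of Theorem 4.2 uses a very large vocabulary and very small mutations, so a sublinear slope may suffice when $\Delta$ is fixed. For vocabularies of size polynomial in $l$, our bounds place the required slope between order $\sqrt l$ and order $\sqrt{l\log l}$. We also do not know whether the logarithms in the hypothesis of Theorem 3.10 are needed as $\Delta$ decreases to one.

## 6 References

[1] S. Arora, R. Ge, F. Koehler, T. Ma, and A. Moitra. Provable algorithms for inference in topic models. In *ICML*, 2016. arXiv:1605.08491.

[2] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

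[3] S. Chakraborty, R. Lei, and X. Nguyen. Learning topic hierarchies by tree-directed latent variable models. arXiv:2408.14327, 2024.

[4] J. Glimm. Solutions in the large for nonlinear hyperbolic systems of equations. *Communications on Pure and Applied Mathematics*, 18:697–715, 1965.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. In *STOC*, 2004.

[7] G. Koshevoy and K. Mosler. Multivariate Gini indices. *Journal of Multivariate Analysis*, 60, 1997.

[8] R. Latała. $L_1$-norm of combinations of products of independent random variables. *Israel Journal of Mathematics*, 203, 2014. arXiv:1305.4406.

[9] M. Sandler. Hierarchical mixture models: a probabilistic analysis. In *KDD*, 2007.
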